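\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\def\R{\mathbb R}
\def\NN{\mathcal N}
\def\DD{\mathcal D}
\def\e{\varepsilon}
\def\g{\gamma}
\def\w{\omega}
\def\ka{\kappa}
\def\de{\delta}

\begin{document}
\title{The Sard property of abnormal extremals with Gevrey controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of points reached at a fixed time, from a given point, by the abnormal extremals of a real analytic control system. If the controls are piecewise Gevrey of order $s<s_0$, where $s_0>1$ depends only on the numbers of states and inputs, this set has Hausdorff codimension at least one. For systems with a single input, ranging over a line or a circle, the same holds for every $s<2$. The value $2$ cannot be increased: for every $s>2$ we construct a polynomial system with one input and four states whose abnormal extremals of Gevrey order $s$ fill an open set.

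\medskip\noindent AMS classification: 49K15, 53C17, 93B03.
\end{abstract}

\section{Introduction and preliminary definitions}

The problem treated here comes from the geometric account of the Maximum Principle given by B.~Langerock \cite{L}. Working with piecewise smooth controls and fixed time, he characterizes the abnormal extremals as the controls whose vertical variational cone fails to be dense. The cost plays no part in this condition, and along such a control the Maximum Principle need not say anything about the cost. One would therefore like to know that the points reached from a given point by abnormal extremals form a null set. This is called the \emph{Sard property}. We shall see that for real analytic systems it depends on the regularity of the controls, and that the change takes place inside the Gevrey scale.

For bracket generating distributions and square integrable controls, the Sard property was conjectured by Zhitomirskii and Montgomery (see \cite[Section 10.2]{Mo} and \cite[Problem III]{Ag}). For analytic distributions it holds in a strong form in dimension three \cite{BFPR}, and in any dimension for the extremals that remain in one stratum of a suitable stratification \cite{BPR}. The conjecture was disproved by Lerario, Rizzi and Tiberio \cite{LRT2}, and an equiregular example was given by Wang and Zelenko \cite{WZ}. Both examples have non-analytic coefficients. Closest to the present work is \cite[Theorem J]{LRT1}. It gives the Sard property in Carnot groups for piecewise analytic controls whose radius of convergence exceeds a bound depending on the group and on the number of pieces.

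Consider a real analytic system with $n$ states, and let $r$ be $2n+1$ plus the number of inputs. We prove the following (Theorems \ref{main} and \ref{example}).
\begin{enumerate}
\item If $s<1+(20r)^{-r-1}$, the abnormal extremals from a given point that are piecewise Gevrey of order $s$ end, at a fixed time, in a set of Hausdorff dimension at most $n-1$.
\item The same is true for all $s<2$ if there is one input, ranging over a line or a circle, or if the system is determined in the sense of Definition \ref{det}.
\item For every $s>2$ there is a polynomial system with one input and four states in which these endpoints fill an open set.
\end{enumerate}
In particular, the Sard property fails in the piecewise smooth class of \cite{L}, even for polynomial systems. We do not settle the case $s=2$. For systems not covered by the second statement, we do not settle the range $1+(20r)^{-r-1}\le s\le2$.

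Like \cite{LRT1}, our positive results follow Yomdin's plan of counting almost critical values by semialgebraic geometry \cite{YC}. Up to an error $e^{-d}$, a curve of Gevrey order $s$ consists of about $d^{s-1}$ polynomial arcs of degree $d$. If all their coefficients are treated as unknowns, the count is exponential in $d^s$, which is too large. The new step is to describe each arc by a number of unknowns that does not depend on $d$. In the determined case the count then drops to $\exp(Cd^{s-1}\log d)$, and this explains the value $2$. When extremals depend on arbitrary functions, we obtain such a description on shorter arcs by means of polynomials vanishing to high order along a leaf, a device taken from transcendence theory (cf.\ \cite{Bo}). The example combines Kupka's idea of producing critical values by binary expansions \cite{Ku} with orbits of prescribed itinerary, in the manner of \cite{AA,Ma}.

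Manifolds are second countable and without boundary. The letters $C$ and $c$ denote large and small positive constants, which may change from line to line. A curve $\g$ on a compact interval is \emph{Gevrey of order} $s\ge1$ if, in analytic charts,
\begin{equation}\label{gev}
|\g^{(j)}|\le C_0^{j+1}(j!)^s\qquad(j\ge0)
\end{equation}
for some $C_0$. It is \emph{piecewise} Gevrey if it consists of finitely many such curves. Solutions of linear differential equations with Gevrey coefficients are Gevrey of the same order \cite{Ko}. If $G$ is holomorphic and bounded by $1$ on a fixed complex neighbourhood of the image of $\g$, then $G\circ\g$ satisfies (\ref{gev}) with a constant independent of $G$. Its Taylor polynomial of degree $<\mu$ therefore has, at distance $\ell$, an error of at most
\begin{equation}\label{taylor}
C(C\mu^{s-1}\ell)^\mu .
\end{equation}
The same holds jointly in any further variables on which $G$ depends holomorphically.

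We also need two inequalities for a polynomial $P$ of degree $\le\mu$ in a fixed number of variables. \emph{Chebyshev's inequality}: if $|P|\le1$ on a real cube of side $\ell\le1$, then $|P|\le(C/\ell)^\mu$ at all complex points within distance $3$ of the cube. The \emph{Remez inequality} \cite{BG}: if the vector of coefficients of $P$ has norm one, then the part of a fixed cube where $|P|\le y$ has volume at most $Cy^{1/\mu}$.

\section{A geometric framework for abnormal extremals}

Following \cite{L}, a \emph{geometric control structure} consists of fibre bundles $\tau:M\to\R$ and $\nu:U\to M$ and a bundle map $\rho:U\to J^1\tau$ over $M$. All of these are assumed to be real analytic. The fibres $M_t=\tau^{-1}(t)$ have dimension $n\ge1$. A \emph{control} is a piecewise smooth section $u:[a,b]\to U$, with $\nu\circ u$ continuous, which satisfies $\dot x^i=\rho^i(t,x,u)$ in adapted coordinates.

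Let $V^*\tau$ be the dual of the vertical bundle of $\tau$, and put $\NN=U\times_M(V^*\tau\setminus0)$. This manifold has dimension $r$ and adapted coordinates $(t,x,u,p)$. With $h=p_i\rho^i$, the formula $H=p_i\,dx^i-h\,dt$ defines a map $H:\NN\to T^*M$. We denote by $\theta$ the pull-back under $H$ of the canonical one-form, and put $\w=d\theta$. A tangent vector $\xi$ is \emph{characteristic} if $i_\xi\w=0$. It then also satisfies $\theta(\xi)=0$, because $\theta$ is the contraction of $\w$ with $p_i\,\partial/\partial p_i$.

\begin{defn}
A control $u$ is an {\rm abnormal extremal} if there is a continuous, piecewise smooth, nowhere vanishing section $\eta$ of $V^*\tau$ along $\nu\circ u$ such that the curve $\g=(u,\eta)$ has characteristic velocity on each smooth piece, and $u(t)$ maximizes $h$ over the fibre of $\nu$ for each $t$.
\end{defn}

This is the definition of \cite{L}. We note two consequences. At a switching time both one-sided limits of $u$ maximize the same function, so $H\circ\g$ is continuous. Further, $\eta$ solves the linear equation $\dot p=-\partial h/\partial x$, so $\g$ is piecewise Gevrey of order $s$ whenever $u$ is.

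The next condition excludes families of extremals that depend on an arbitrary function.

\begin{defn}\label{det}
The structure is {\rm determined} if there is no nonempty analytic submanifold $S\subset\NN$ such that, at every point of $S$, the characteristic vectors tangent to $S$ form a space of dimension at least two.
\end{defn}

\begin{prop}\label{single}
Assume that the fibres of $\nu$ are connected and one-dimensional, and let $m\in M$. Then either the points of each $M_b$ that are reachable from $m$ form a set of Hausdorff dimension at most $n-1$, or all controls from $m$ remain in an open subset of $U$ over which the structure is determined.
\end{prop}

\begin{proof}
The fields $X=\partial_t+\rho^i\partial_{x^i}$ and $\partial_u$ span a well-defined analytic distribution on $U$. By Nagano's theorem \cite{Na}, its orbit $O$ through $\nu^{-1}(m)$ is an immersed submanifold whose tangent spaces are spanned by these fields and their iterated brackets. It is a union of fibres of $\nu$, and so contains every control from $m$. If $O$ is not open, then $\dim O\le n+1$, and $\nu(O)\cap M_b$ has dimension at most $n-1$.

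Suppose that $O$ is open. The kernel of $\w$ is zero where $\partial_uh\ne0$. Elsewhere it is spanned by $\partial_u$ and $\hat X=X-(\partial h/\partial x^i)\partial_{p_i}$. A submanifold $S$ as in Definition \ref{det} is thus tangent to both fields and contained in $\{\partial_uh=0\}$. Now $\partial_uh=\langle p,[\partial_u,X]\rangle$, and repeated differentiation along $\hat X$ and $\partial_u$ shows that, on $S$, the covector $p$ annihilates all iterated brackets of $X$ and $\partial_u$. Over $O$ this forces $p=0$, which is impossible.
\end{proof}

We now decompose $\NN$ into strata that carry characteristic foliations. The idea is that of \cite[Theorem 1.1]{BPR}, but we need a version with explicit denominators.

\begin{lem}\label{strata}
Every point of $\NN$ has an adapted coordinate neighbourhood $V$, and finite sets $\DD_0,\dots,\DD_r$ of analytic functions on $V$ whose union has no common zero, with the following property. Let $Z_i$ be the common zero set of $\DD_0\cup\dots\cup\DD_{i-1}$, let $D\in\DD_i$, and put $S=Z_i\cap\{D\ne0\}$. There are an analytic map $f$ on $V$ vanishing on $S$, a splitting $(v,w)\in\R^k\times\R^{r-k}$ of the coordinates, and an analytic matrix $A$, such that
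\[
\alpha=D\,dw-A\,dv,\qquad Y_j=D\,\partial_{v^j}+A^l_j\,\partial_{w^l}\quad(1\le j\le k)
\]
satisfy:
\begin{enumerate}
\item[(a)] $S$ is a submanifold, and the $Y_j$ span an integrable distribution on it;
\item[(b)] $|\alpha(\xi)|\le C|df(\xi)|$ for every characteristic vector $\xi$ at a point of $V$;
\item[(c)] at points of $S$ we have $\theta(Y_j)=0$, and $|D\,\w(Y_j,\zeta)|\le C|df(\zeta)|$ for all vectors $\zeta$;
\item[(d)] $k<r$, and $k\le1$ if the structure is determined.
\end{enumerate}
\end{lem}

\begin{proof}
We work in the ring $\mathcal O$ of analytic germs at the point, and choose $V$ at the end. Suppose that $Z_i$ has been constructed, and let $I$ be the ideal of germs vanishing on it. For each minimal prime $\mathfrak p$ of $I$ we shall produce a function $D\notin\mathfrak p$, and these functions will form $\DD_i$. The Krull dimension of $\mathcal O/I$ then drops at each step, so that $Z_{r+1}$ is empty.

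Let the components of $f$ generate $\mathfrak p$, and choose $g\notin\mathfrak p$ with $g\mathfrak p\subset I$. Let $\Delta$ be a minor of $df$ of the largest size among those not in $\mathfrak p$ (the empty minor being $1$). Cramer's rule gives analytic fields $X_j$ which, where $\Delta\ne0$, span the common kernel of the rows of $df$ occurring in $\Delta$. The components of $X_jf$ are zero or larger minors, and hence belong to $\mathfrak p$. The flows of the $X_j$ therefore preserve $\{f=0\}$. It follows that $\{f=0,\ \Delta\ne0\}$ is a submanifold whose tangent spaces are $\ker df$ and are spanned by the $X_j$.

Next consider the linear system
\[
df(\xi)=0,\qquad\theta(\xi)=0,\qquad\w(\xi,X_j)=0\ \text{ for all }j .
\]
In the determined case, replace the last equations by $i_\xi\w=0$. Let $\Delta'$ be a minor of this system of the largest size among those not in $\mathfrak p$. Cramer's rule gives forms $\Delta'dw-A'dv$, which are analytic combinations of its rows and define its solutions on $\{f=0,\ \Delta'\ne0\}$. Put $D=g\Delta\Delta'$ and $A=g\Delta A'$. Then $S=\{f=0,\ D\ne0\}$, this set is nonempty, and (b) holds.

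In the determined case $k\le1$ by definition. In the general case the $Y_j$ span the common kernel of the restrictions of $\theta$ and $d\theta$ to $S$, which is integrable by Cartan's formula. This gives (a). For (c), note that $\Delta\zeta$ differs from a combination of the $X_j$ by a vector of length at most $C|df(\zeta)|$. Finally $k<r$, because $\theta$ has no zeros.
\end{proof}

\section{Some properties of semialgebraic relations}

In Sections 3 to 6, $d$ is a large integer and $\e=e^{-d}$. A semialgebraic set has \emph{complexity} $B$ if it is a Boolean combination of sign conditions on at most $B$ real polynomials of degree at most $B$. The complexity of a map is that of its graph. We always take $B\ge d$, and constants depend on neither $B$ nor $d$. The following standard facts will be used (see \cite[Chapters 5, 11, 14]{BPRoy} and \cite{YC}). Except in (S3), the number of variables is bounded.

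\begin{enumerate}
\item[(S1)] A set defined by a fixed first-order formula from sets of complexity $B$ has complexity $B^C$. There are cylindrical decompositions into $B^C$ cells of complexity $B^C$, on which given maps of complexity $B$ are smooth. A point can be chosen in each nonempty fibre of a set of complexity $B$ by a map of complexity $B^C$.
\item[(S2)] For a map of complexity $B$ on a set of dimension $j$, the $j$-dimensional volume of the image in a ball of radius $\varrho$, counted with multiplicity, is at most $B^C\varrho^j$. Each point has at most $B^C$ isolated preimages.
\item[(S3)] The image of a subset of $\R^L$ of complexity $B$ under a linear map to a space of bounded dimension has complexity $B^{CL}$ \cite[Theorem 14.16]{BPRoy}.
\item[(S4)] For a family of sets $W(q)$ of complexity $B$, the triples $(q,q_0,q_1)$ such that $q_0,q_1$ lie in one component of $W(q)$ form a set of complexity $B^C$. Connecting paths can be chosen so as to form a map of complexity $B^C$.
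\end{enumerate}
To deduce (S4) from (S1), take a cylindrical decomposition of the family. Adjacency of two cells in the fibre over $q$ is a first-order condition on $q$, so the adjacency graph is constant on each of $B^C$ sets of parameters. One then joins paths inside cells to paths between adjacent cells given by curve selection.

Integrals of pulled-back forms are taken over the set where the map is smooth. The maps in the next lemma need not be continuous.

\begin{lem}\label{compare}
Let $j=1$ or $2$, and let $\phi$ be a fixed smooth $j$-form on a compact cube. If $\Gamma,\Gamma'$ are maps of complexity $B$ from a bounded subset of $\R^j$ to the cube, and $|\Gamma-\Gamma'|\le C\e$, then $|\int\Gamma^*\phi-\int\Gamma'^*\phi|\le B^C\e$.
\end{lem}

\begin{proof}
Decompose the domain into $B^C$ cells on which both maps are smooth. Exhaust each open cell by compact sets of complexity $B^C$ with piecewise smooth boundary. On such a set, apply Stokes' theorem to the linear homotopy from $\Gamma$ to $\Gamma'$. It bounds the difference by $C\e$ times the sum of the volumes of $(\Gamma,\Gamma')$ and of its restriction to the boundary. Now use (S2).
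\end{proof}

\begin{defn}
Let $K_0,K_1$ be compact cubes in adapted charts of $\NN$. A relation $R\subset K_0\times K_1$, depending on $d$, is {\rm almost isotropic} if it has complexity $d^C$ and if
\[
\Big|\int q_1^*\theta-\int q_0^*\theta\Big|\le B^C\e
\]
for every $B$, every bounded $E\subset\R$ and every map $(q_0,q_1):E\to R$ of complexity $B$.
\end{defn}

A union of boundedly many almost isotropic relations is almost isotropic. By (S1) and Lemma \ref{compare}, so is the closed $C\e$-neighbourhood of such a relation. In particular we may always enlarge $R$ to a compact relation.

\begin{lem}\label{stokes}
Let $R\subset K_0\times K_0$ have complexity $d^C$. Suppose that each map $(q_0,q_1):E\to R$ of complexity $B$ can be written as $q_j=\Gamma(\cdot,j)$, where $\Gamma:E\times[0,1]\to K_0$ has complexity $B^C$, is continuous in its second variable, and satisfies
\begin{equation}\label{crit}
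\Big|\int\Gamma(z,\cdot)^*\theta\Big|\le B^C\e,\qquad
\Big|\int_{E'\times[0,1]}\Gamma^*\w\Big|\le B^C\e
\end{equation}
for all $z\in E$ and all intervals $E'\subset E$. Then $R$ is almost isotropic.
\end{lem}

\begin{proof}
The map $\Gamma$ is jointly continuous except over finitely many $z$ \cite[Chapter 6]{vdD}, and by (S1) there are at most $B^C$ of these. Stokes' theorem holds for continuous semialgebraic maps \cite{OS}. Apply it over compact subintervals of the remaining $B^C$ intervals, and pass to the limit.
\end{proof}

The point of the definition is that many such relations can be composed at a moderate price.

\begin{prop}\label{chain}
Let $R_j\subset K_{j-1}\times K_j$, $1\le j\le N\le d$, be taken from a fixed finite list of compact almost isotropic relations. Fix $m\in M$, $b\in\R$, $y\in\R^{n-1}$ and a sign. Let $\Omega$ be the set of chains $(q_0,\dots,q_N)$ such that $(q_{j-1},q_j)\in R_j$, $q_0$ lies over $m$, and $q_N$ satisfies
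\[
t=b,\qquad p_n=\pm1,\qquad|x^i-y^i|\le\e\quad(i<n).
\]
Then the values of $x^n(q_N)$ on $\Omega$ can be covered by $d^{CN}$ intervals of length $\e$, with $C$ independent of $y$. The condition $t=b$ may be replaced by any closed condition of complexity $d^C$ that implies $|h|\le2\e$.
\end{prop}

\begin{proof}
Let $E$ be this set of values and put $B=d^{CN}$. By (S3), $E$ has complexity $B$. For $z\in E$ the fibre $\Omega_z$ is compact, so almost every linear form has a unique minimizer on it. By Fubini's theorem, some linear form $\phi$ has this property for almost all $z$, and hence for all but finitely many. Denote the minimizer by $(q_0(z),\dots,q_N(z))$.

The image of $\Omega$ under $(x^n(q_N),\phi,q_{j-1},q_j)$ has complexity $B^C$ by (S3), and the map $z\mapsto(q_{j-1}(z),q_j(z))$ is defined from it by a fixed formula, up to finitely many $z$. It therefore has complexity $B^C$. Summing over $j$, we obtain
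\[
\Big|\int q_N^*\theta-\int q_0^*\theta\Big|\le NB^C\e .
\]
Here $q_0^*\theta=0$, since $t$ and $x$ are constant along $q_0$. Along $q_N$ we have $\theta=\pm dz+\sum_{i<n}p_i\,dx^i-h\,dt$. Each coordinate is monotone on each of $B^C$ intervals, so the terms after the first contribute at most $B^C\e$. Thus $E$ has measure at most $B^C\e$, and it has at most $B^C$ components.
\end{proof}

\section{Short arcs of extremals}

We shall show that the endpoints of short Gevrey arcs lie in an almost isotropic relation. Take a point of $\NN$ and the data of Lemma \ref{strata}. For each $D$, let $\Psi(\sigma,q)$ be the image of $q$ under the time-one flow of $\sum\sigma^jY_j$. Choose compact cubes $K\subset\operatorname{int}K'$ in $V$, centred at the point, and so small that $\theta$, $D$, $f$, $A$, and $\Psi$ for small $\sigma$, are holomorphic on an open polydisc containing $K'$. We call such a cube $K$ \emph{admissible}. Put
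\[
\ka_i=(20r)^{r-i},\qquad\de_i=\exp(-d^{\ka_i})\qquad(-1\le i\le r).
\]
A tilde denotes the Taylor polynomial of degree $d^{\ka_{-1}}$ at the centre. Its error is at most $\exp(-cd^{\ka_{-1}})$ on a fixed complex neighbourhood.

Once an index $i\ge0$ has been selected, we write $\ka=\ka_i$ and $\de=\de_i$. We then call a quantity \emph{negligible} if it is at most $\exp(-cd^{20r\ka})$. It remains so when raised to a fixed positive power, or multiplied by $\exp(Cd^{20r\ka-1})$. The errors just mentioned are negligible.

Fix $1\le s<2$ and $C_0$. By an \emph{arc} we mean a curve $\g:I\to K$ with characteristic velocity, parametrized by $t$, which satisfies (\ref{gev}) and has $|I|\ge d^{-2}$. An arc may change stratum infinitely often. We replace the notion of lying in a stratum by the following approximate one.

\begin{lem}\label{shadow}
For every arc there are $i$, $D\in\DD_i$ and $t_0\in I$ such that
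\begin{enumerate}
\item $|D(\g(t_0))|\ge\de$;
\item the functions in $\DD_0\cup\dots\cup\DD_{i-1}$ are bounded by $\de_{i-1}$ along $\g$;
\item $\alpha(\dot\g(t))$ is negligible for $t\in I$ with $|t-t_0|\le\de^3$.
\end{enumerate}
The corresponding $k$ is at least $1$.
\end{lem}

\begin{proof}
Take the least $i$ for which 1 can be satisfied. It exists because the functions have no common zero on $K$, and 2 follows from its minimality. By \L ojasiewicz's inequality \cite{BM}, the distance from a point of $K$ to $Z_i$ is bounded by a constant times a fixed positive power of the largest defining function. So the distance from $\g(t)$ to $Z_i$ is negligible.

For $|t-t_0|\le\de^3$ we have $|D(\g(t))|\ge\de/2$. The nearest point of $Z_i$ then lies in $S$, and $f\circ\g$ is negligible. Its second derivative is bounded and the interval has length at least $\de^3$, so its first derivative is negligible too. Now 3 follows from (b). If $k$ were $0$, then $\alpha(\dot\g)=D\dot\g$ could not be negligible.
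\end{proof}

\begin{prop}\label{arcdet}
If the structure is determined, there is a compact almost isotropic relation containing the pair of endpoints of every arc with $|I|\le cd^{1-s}$.
\end{prop}

\begin{proof}
It suffices to treat the arcs belonging to one pair $(i,D)$. We have $k=1$, and $D\dot\g=\dot vY_1+(0,\alpha(\dot\g))$. Since $dt(\dot\g)=1$, Lemma \ref{shadow} shows that, for $|t-t_0|\le\de^3$, we have $|dt(Y_1)|\ge c\de$ along $\g$, and that $\dot\g$ differs negligibly from the rational field $\tilde Y_1/dt(\tilde Y_1)$.

For a point $q$ where this field is defined, let $T_q(\sigma)$ be the Taylor polynomial of degree $<d$ of its integral curve through $q$. The coefficients of $T_q$ are rational functions of $q$ of degree at most $d^C$, and $dt(\dot T_q)=1$.

Take $q=\g(t_0)$. The integral curve is holomorphic and bounded for $|\sigma|\le\de^3$, and by Gronwall's lemma it differs negligibly from $\g(t_0+\sigma)$ for real $\sigma$ in this range with $t_0+\sigma\in I$. Put $\ell=\de^{5d}$. On an interval of length $\ell$ ending at $0$, the polynomial $T_q$ then differs from the Taylor polynomial of $\g$ of degree $<d$ by at most $C(\ell/\de^3)^d$ plus a negligible term. By Chebyshev's inequality, the difference on the disc $|\sigma|\le2$ is at most $C^d\ell\de^{-3d}=(C\de^2)^d$ plus a negligible term. Together with (\ref{gev}) and the bound on $|I|$, this shows that $T_q(t-t_0)$ is $\e$-close to $\g$ in $C^1(I)$.

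Let $R$ consist of the pairs $(T_q(\sigma_0),T_q(\sigma_1))$, where $q\in K$ and $-1\le\sigma_0\le\sigma_1\le1$ are such that $T_q$ maps $[\sigma_0,\sigma_1]$ into $K'$ and satisfies there
\[
|i_{\dot T_q}\tilde\w|+|\tilde\theta(\dot T_q)|\le C\e .
\]
This relation has complexity $d^C$, and its $C\e$-neighbourhood contains the endpoints of our arcs. Given a map $E\to R$, choose $q,\sigma_0,\sigma_1$ by (S1), and let $\Gamma(z,\cdot)$ be the corresponding piece of $T_q$. The integrals in (\ref{crit}) are at most $C\e$ times a length and an area, respectively. So (S2) and Lemma \ref{stokes} apply.
\end{proof}

\section{Auxiliary polynomials and the general case}

If $k>1$, an arc is no longer determined by one of its points. We shall see that a single point still determines a thin neighbourhood of a leaf, which the arc cannot leave.

\begin{prop}\label{arcgen}
For every structure there is a compact almost isotropic relation containing the pair of endpoints of every arc with $|I|\le cd^{(1-s)\ka_{-1}}$.
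\end{prop}

The proof occupies this section. Again we fix $(i,D)$, with $1\le k<r$, and put
\[
\de'=\exp(-d^{\ka+2}),\quad\de''=\exp(-d^{\ka+3}),\quad
\mu_0=d^{r(\ka+4)},\quad\mu=\mu_0d^{\ka+4}.
\]
Observe that $\mu^2d^\ka\le d^{(10r+11)\ka}\le d^{20r\ka-1}$, and that $|I|\le c\mu^{1-s}$.

Let $P$ be a polynomial of degree $\le\mu_0$ in the $k+1$ variables $(v,w^l)$, for some $l$, whose vector of coefficients has norm $|P|=1$. We call $P$ \emph{auxiliary at} $q\in K$ if $\sigma\mapsto P(\tilde\Psi(\sigma,q))$ vanishes to order at least $\mu$ at $0$. This imposes at most $\mu^k$ linear conditions on at least $\mu_0^{k+1}/(k+1)!>\mu^k$ coefficients. Auxiliary polynomials therefore exist for each $q$ and each $l$.

Let $W(q)$ be the set of $q'\in K$ such that
\begin{enumerate}
\item[(i)] $|\tilde F(q')|\le2\de_{i-1}$ for all $F\in\DD_0\cup\dots\cup\DD_{i-1}$;
\item[(ii)] $|\tilde D(q')|\ge\de'$;
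\item[(iii)] $|P(\tilde\Psi(\sigma,q'))|<e^{-\mu}$ for all $|\sigma|\le\de''$ and all $P$ auxiliary at $q$.
\end{enumerate}
This family has complexity $d^C$, although (iii) quantifies over many variables. Indeed, write $J_qP$ for the vector of Taylor coefficients of order $<\mu$ of $P(\tilde\Psi(\cdot,q))$. For given $l$ and $\sigma$, the inequality in (iii) holds if and only if the quadratic form
\[
P\mapsto e^{-2\mu}|P|^2+\Lambda|J_qP|^2-P(\tilde\Psi(\sigma,q'))^2
\]
is positive definite for some $\Lambda$. By Sylvester's criterion, this is expressed by $d^C$ polynomials of degree $d^C$ in $(q,q',\sigma,\Lambda)$.

\begin{lem}\label{trap}
An arc as in Proposition \ref{arcgen}, belonging to $(i,D)$, lies in the $C\e$-neighbourhood of $W(\g(t_0))$.
\end{lem}

\begin{proof}
Put $q=\g(t_0)$. Condition (i) holds along $\g$ by Lemma \ref{shadow}. We next verify (iii).

Let $q^*\in S$ be at a negligible distance from $q$. The leaf through $q^*$ contains a graph $w=\varphi(v)$ over a ball of radius $c\de^2$, on which $|D|\ge\de/4$. The matrix $A/D$ is $C\de^{-2}$-Lipschitz near this graph. By Lemma \ref{shadow} and Gronwall's lemma, $\g(t)$ is at a negligible distance from the graph for $|t-t_0|\le\de^3$.

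The $v$-component of $\Psi(\cdot,q^*)$ has derivative $D(q^*)\,\mathrm{Id}$ at $0$ and bounded second derivatives. Put $\ell=\de^{2\mu}$. It follows that, for $|\sigma|,|t-t_0|\le\ell$, the point $\Psi(\sigma,\g(t))$ is negligibly close to a point $\Psi(\sigma',q^*)$ with $|\sigma'|\le C\ell/\de$, and hence to $\tilde\Psi(\sigma',q)$.

Let $P$ be auxiliary at $q$, and put $G(\sigma,t)=P(\Psi(\sigma,\g(t)))$. On a fixed complex neighbourhood $P$ is bounded by $C^{\mu_0}$. The Schwarz lemma, applied to $P(\tilde\Psi(\cdot,q))$, thus shows that
\[
|G|\le(C\ell/\de)^\mu+\text{negligible}\qquad\text{for }|\sigma|,|t-t_0|\le\ell .
\]
By (\ref{taylor}), the same bound holds for the Taylor polynomial $T$ of $G$ at $(0,t_0)$ of degree $<\mu$. Chebyshev's inequality then gives $|T|\le\ell(C/\de)^\mu=(C\de)^\mu$, up to a negligible term, for $|\sigma|,|t-t_0|\le1$. Here we have used $\ell^{-\mu}=\exp(2\mu^2d^\ka)$. On the other hand, for $t\in I$ and $|\sigma|\le\de''$, (\ref{taylor}) gives
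\[
|G-T|\le C^{\mu_0}(C\mu^{s-1}|I|)^\mu\le e^{-2\mu},
\]
provided that the constant $c$ in Proposition \ref{arcgen} is small. So (iii) holds at every point of the arc.

It remains to see that (ii) holds somewhere in every subinterval of $I$ of length $\e$. If it did not, we could interpolate $D\circ\g$ at $j=d^\ka$ equally spaced points of that subinterval. Lagrange's formula with remainder would give
\[
|D(\g(t_0))|\le2\de'(Cj/\e)^j+C(Cj^{s-1}|I|)^j<\de ,
\]
contrary to the choice of $t_0$.
\end{proof}

The next lemma shows that all paths of moderate complexity in $W(q)$ nearly follow the leaves. Otherwise the flows of the $Y_j$ would spread them over too large a set.

\begin{lem}\label{thin}
For every $q\in K$ and every map $\beta:[0,1]\to W(q)$ of complexity $B$, we have $\int|\alpha(\dot\beta)|\le B^C(\de'')^{1/2}$.
\end{lem}

\begin{proof}
Fix $l$ and a polynomial $P(v,w^l)$ that is auxiliary at $q$. Consider the map sending $(\sigma,t)$, with $|\sigma|\le\de''$, to the $(v,w^l)$-components of $\tilde\Psi(\sigma,\beta(t))$. By (iii) and the Remez inequality, its image has volume at most $Ce^{-\mu/\mu_0}=C\exp(-d^{\ka+4})$. Its Jacobian is $\pm D^{k-1}\alpha^l(\dot\beta)+O(\de''|\dot\beta|)$. The area formula and (S2) yield
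\[
(\de'')^k\int|D|^{k-1}|\alpha^l(\dot\beta)|\le B^C\big(\exp(-d^{\ka+4})+(\de'')^{k+1}\big),
\]
and the assertion follows from (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{arcgen}]
Let $R$ consist of the pairs of points that lie, for some $q\in K$, in one component of the $C\e$-neighbourhood of $W(q)$. By (S4) it has complexity $d^C$, and by Lemma \ref{trap} it contains the endpoints of the arcs belonging to $(i,D)$.

Given a map $E\to R$ of complexity $B$, choose parameters $q(z)$ and connecting paths by (S1) and (S4). Then choose a map $\Gamma$ of complexity $B^C$, within $C\e$ of these paths, with $\Gamma(z,t)\in W(q(z))$. By Lemmas \ref{compare} and \ref{stokes}, it is enough to prove (\ref{crit}) for $\Gamma$, although $\Gamma$ may be discontinuous.

By (i), (ii) and \L ojasiewicz's inequality, every value of $\Gamma$ is at a negligible distance from $S$. In particular $f\circ\Gamma$ is negligible. For unit vectors $\xi,\zeta$ at such a point, write $D\xi=\sum dv^j(\xi)Y_j+(0,\alpha(\xi))$. Property (c) gives, up to negligible terms,
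\begin{equation}\label{pointwise}
|\theta(\xi)|\le\frac C{\de'}|\alpha(\xi)|,\qquad
|\w(\xi,\zeta)|\le\frac C{(\de')^2}\big(|\alpha(\xi)|+|df(\zeta)|\big).
\end{equation}
The first inequality and Lemma \ref{thin} give the first bound in (\ref{crit}).

For the second bound, let $\xi$ be the direction of $\partial_t\Gamma$, and let $\zeta$ complete it to an orthonormal basis of the tangent plane, at the points where $\Gamma$ has rank two. We integrate (\ref{pointwise}) with respect to area, whose total is at most $B^C$. The integral of $|df(\zeta)|$ is $B^C$ times a negligible quantity. This follows from the coarea formula, because the components of $\tilde f\circ\Gamma$ are negligible and their level curves have length at most $B^C$.

The region where $|\tilde\alpha(\xi)|\le(\de'')^{1/4}$ contributes at most $B^C(\de'')^{1/4}$ to the integral of $|\alpha(\xi)|$. Decompose its complement into $B^C$ cylindrical cells on which $\Gamma$ is smooth. By Lemma \ref{thin}, each segment $z=\mathrm{const}$ in a cell has an image of length at most $\varrho=B^C(\de'')^{1/4}$. The image of the cell thus lies within $\varrho$ of the image of its middle curve, which has length at most $B^C$. Covering it by balls of radius $2\varrho$ and using (S2), we find that its area is at most $B^C(\de'')^{1/4}$.

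Since $(\de'')^{1/4}(\de')^{-2}\le\e$, the second bound follows. It remains to take the union over $(i,D)$ and a closed $\e$-neighbourhood.
\end{proof}

\section{The Sard property and optimal controls}

For $m\in M$ and $b>\tau(m)$, let $\mathrm{Abn}_s(m,b)\subset M_b$ be the set of points reached from $m$ by abnormal extremals that are piecewise Gevrey of order $s$. No bound is imposed on the number of pieces or on the Gevrey constants.

\begin{thm}\label{main}
Consider a real analytic geometric control structure and a number $s\ge1$. Assume one of the following:
\begin{enumerate}
\item $s<1+(20r)^{-r-1}$;
\item $s<2$, and the structure is determined;
\item $s<2$, and the fibres of $\nu$ are connected and one-dimensional.
\end{enumerate}
Then $\mathrm{Abn}_s(m,b)$ has Hausdorff dimension at most $n-1$, for all $m$ and $b$.
\end{thm}

\begin{proof}
The arguments of Section 4 are local, so Proposition \ref{single} reduces case 3 to case 2. Put $\chi=(s-1)\ka_{-1}$ in case 1 and $\chi=s-1$ in case 2. Then $\chi<1$.

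Cover $\NN$ by the interiors of countably many admissible cubes. Scale the multiplier of an extremal so that one component of $p(b)$ is $\pm1$, in a chart of $M$ taken from a countable atlas. The last cube is taken in coordinates adapted to this chart, and we renumber them so that the component is $p_n$. The curve $\g$ can be cut into finitely many Gevrey pieces, each lying in one cube. At each junction, the two one-sided limits have the same image under $H$. Around them we choose cubes with rational vertices, so small that $H$ maps both into one coordinate cube of $T^*M$ and is given on each by a convergent power series.

There are countably many choices for all these cubes, for the sign, and for an integer $C_0$ such that every piece satisfies (\ref{gev}) and has duration between $1/C_0$ and $C_0$. It suffices to consider the extremals corresponding to one choice.

Divide each piece into $\lceil Cd^\chi\rceil$ arcs of equal duration. By Proposition \ref{arcdet} or \ref{arcgen}, their endpoints lie in a compact almost isotropic relation. At a junction, use the relation $|\tilde H(q_0)-\tilde H(q_1)|\le2\e$ on the product of the two small cubes, where $\tilde H$ denotes polynomials of degree $d^C$ that are $\e$-close to $H$ in $C^1$. This relation is almost isotropic, by Lemma \ref{compare} applied to the canonical form of $T^*M$.

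Each extremal thus gives a chain as in Proposition \ref{chain}, with $N\le Cd^\chi$. Letting $y$ run through a grid of mesh $\e$, we find that the endpoints can be covered by
\[
\e^{-(n-1)}\exp(Cd^\chi\log d)=\e^{-(n-1)-o(1)}
\]
cubes of side $\e$. Their upper box dimension is therefore at most $n-1$.
\end{proof}

We return to the question from which we started. It is proved in \cite[Section 7]{L} that a control is an abnormal extremal if and only if its vertical variational cone, which is convex, is not dense in the vertical tangent space. It is also proved there that an optimal control is a normal or an abnormal extremal. We obtain the following.

\begin{cor}
Under any of the hypotheses of Theorem \ref{main}, there is a subset of $M_b$ of Hausdorff dimension at most $n-1$ such that, for each $m'\in M_b$ outside it, every control from $m$ to $m'$ that is piecewise Gevrey of order $s$ has the whole vertical tangent space as its vertical variational cone. If such a control is optimal for some smooth cost function, it is a normal extremal.
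\end{cor}

The theorem also applies to the singular curves of a distribution $\Delta$ on a manifold $Q$. These are the projections of the abnormal extremals of the structure $M=\R\times Q$, $U=\R\times\Delta$.

\begin{cor}
Let $\Delta$ be a real analytic distribution on an $n$-dimensional manifold, and put $r=2n+1+\operatorname{rank}\Delta$. The singular curves from a given point that are piecewise Gevrey of order $s<1+(20r)^{-r-1}$ end in a set of Hausdorff dimension at most $n-1$. If $\Delta$ is bracket generating of rank two, and the curves are piecewise Gevrey when parametrized by arc length for a fixed analytic metric, the same holds for every $s<2$.
\end{cor}

\begin{proof}
For the first statement, rescale the time interval to $[0,1]$. For the second, let $U$ be the product of $\R$ with the unit circle bundle of $\Delta$. The brackets considered in the proof of Proposition \ref{single} span all state directions, so this structure is determined. The final time is now free. However, the multiplier of a singular curve annihilates $\Delta$, so $h=0$ along it. We may therefore repeat the proof of Theorem \ref{main}, using the condition $|\tilde h|\le\e$ in Proposition \ref{chain}.
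\end{proof}

\section{Smooth abnormal extremals filling an open set}

We finally show that the bound $2$ cannot be increased. The notations of Sections 3 to 6 are no longer in force. We first construct many exponentially decaying extremals on a half-line, and then compress the half-line to a bounded interval.

For times $\sigma\ge0$, consider the linear system with state $(\zeta,w)\in\mathbb C\times\R$ and the quartic cost function
\begin{equation}\label{model}
\dot\zeta=(i-\epsilon)\zeta+\epsilon^2w,\qquad\dot w=u,\qquad
L=|\zeta|^2u^2+\Lambda w^2(w-\operatorname{Re}\zeta)^2 .
\end{equation}
We shall choose $\Lambda$ large and then $\epsilon<1/\Lambda$ small. Up to the end of Lemma \ref{values}, constants depend on neither. Write $\zeta=|\zeta|e^{i\varphi}$ and $w=|\zeta|v$. Then
\[
\dot\varphi=1-\epsilon^2v\sin\varphi,\qquad
\frac d{d\sigma}\log|\zeta|=-\epsilon+\epsilon^2v\cos\varphi .
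\]
Take an initial state in the open set $O$ given by $1<|\zeta_0|<2$, $|\varphi_0|<1/4$ and $|v_0|<1/\Lambda$. The trajectories with $|v|\le2$ and locally square integrable control correspond to the functions $v\in H^1_{\rm loc}[\varphi_0,\infty)$ with $|v|\le2$ and $v(\varphi_0)=v_0$. Their cost is $\int|\zeta|^4G\,d\varphi$, where
\[
G=\frac{\big(\dot\varphi\,v'+v(-\epsilon+\epsilon^2v\cos\varphi)\big)^2+\Lambda W}{\dot\varphi},\qquad W=v^2(v-\cos\varphi)^2 .
\]
With $E=v'^2+\Lambda W$, we have $E/4-\epsilon\le G\le4E+\epsilon$. The potential $W$ vanishes on the two \emph{branches} $v=0$ and $v=\cos\varphi$.

For a set $A$ of positive integers, let $S_A$ be the least cost subject to the further constraints $v(2\pi j)\ge1/2$ for $j\in A$. A minimizer exists by the direct method: $G$ is nonnegative, convex and coercive in $v'$, and $|\zeta|$ depends continuously on $v$ for locally uniform convergence.

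\begin{lem}\label{inactive}
Every minimizer satisfies $\int E\le C$ on each interval of length one. If $\Lambda$ is large, it stays at a distance less than $1/4$ from $\{0,\cos\varphi\}$. In particular, none of the inequality constraints is active.
\end{lem}

\begin{proof}
The branch $\cos\varphi$ satisfies all inequality constraints. Let $\varphi_+\in2\pi j-[1/2,1]$, with $j\ge1$. By joining this branch just after $\varphi_+$, we obtain a continuation of cost at most
\begin{equation}\label{tail}
C|\zeta(\varphi_+)|^4/\epsilon .
\end{equation}
So the cost of a minimizer after $\varphi_+$ obeys the same bound. A change of $v$ on an interval $[\varphi_-,\varphi_+]$ of bounded length multiplies this cost by $1+O(\epsilon^2)$. Minimality therefore gives
\[
\int_{\varphi_-}^{\varphi_+}E(v)\le C\Big(1+\int_{\varphi_-}^{\varphi_+}E(\hat v)\Big)
\]
for every competitor $\hat v$ with the same end values that satisfies the constraints.

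For $j\ge0$ take $\varphi_+\in2\pi(j+2)-[1/2,1]$. Take $\varphi_-\in2\pi j+[1/2,1]$ if $j\ge1$, and $\varphi_-=\varphi_0$ if $j=0$. At these points $W$ is comparable to the squared distance to the nearer branch. Let $\hat v$ pass from each end value to that branch by convex interpolation over a length $\Lambda^{-1/2}$. In between, let it follow the branches, switching if necessary at $2\pi j+\pi/2$ and at $2\pi(j+2)-\pi/2$, so as to equal $\cos\varphi$ between these two points. This gives
\[
\int_{\varphi_-}^{\varphi_+}E(v)\le C+C\sqrt\Lambda\,\big(W(\varphi_-)+W(\varphi_+)\big).
\]
These intervals cover the half-line. As $W$ is bounded, we first get $\int E\le C\sqrt\Lambda$ on unit intervals. We can then choose $\varphi_\pm$ with $W(\varphi_\pm)\le C/\sqrt\Lambda$; this also holds at $\varphi_0$. A second application gives $\int E\le C$.

Hence $v$ is uniformly H\"older continuous, and $\int W\le C/\Lambda$ on unit intervals. The remaining assertions follow.
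\end{proof}

\begin{lem}\label{values}
If $\epsilon$ is small enough, then for every initial state in $O$ the numbers $S_A$ cover the same nonempty interval $(C\Lambda,c/\epsilon)$.
\end{lem}

\begin{proof}
For $j\in A$, a minimizer has $v(2\pi j)>3/4$ and $|v(2\pi j+\pi/2)|<1/4$. It therefore spends at least $c|\zeta(2\pi j)|^4$ between these points. Summing, we obtain $S_{\{1,2,\dots\}}\ge c/\epsilon$. On the other hand $S_\emptyset\le C\Lambda$, since the branch $v=0$ costs nothing.

Next let $A\subset\{1,\dots,j-1\}$. We claim that
\begin{equation}\label{overlap}
S_{A\cup\{j\}}\le S_{A\cup\{j+1,j+2,\dots\}} .
\end{equation}
After $\varphi_*=2\pi j-1$, a minimizer for the right-hand side spends at least $c|\zeta(\varphi_*)|^4/\epsilon$. Replace this part by a function that equals $1$ at $2\pi j$ and vanishes after $2\pi j+1$, at a cost of at most $C\Lambda|\zeta(\varphi_*)|^4$. This proves (\ref{overlap}) for small $\epsilon$.

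Given $z\in[S_\emptyset,S_{\{1,2,\dots\}}]$, we can by (\ref{overlap}) decide successively whether $j$ belongs to $A$, in such a way that $A_j=A\cap\{1,\dots,j\}$ satisfies
\[
S_{A_j}\le z\le S_{A_j\cup\{j+1,j+2,\dots\}}
\]
for all $j$. The number $S_A$ lies between the same bounds. Their difference tends to zero by (\ref{tail}), so $S_A=z$.
\end{proof}

\begin{thm}\label{example}
For every $s>2$ there is a polynomial $F$ such that the system
\[
\dot x^1=x^2,\qquad\dot x^2=x^3,\qquad\dot x^3=u,\qquad\dot x^4=F(t,x^1,x^2,x^3,u),\qquad u\in\R,
\]
has the following property. The abnormal extremals on $[0,1]$ that start at the origin and are Gevrey of order $s$ on the whole interval reach every point of a nonempty open subset of $\R^4$.
\end{thm}

\begin{proof}
Fix $\Lambda$ and $\epsilon$ as above; constants may now depend on them. Put $y=\operatorname{Im}\zeta$. Then $y,\dot y,\ddot y$ are linear coordinates on the state space of (\ref{model}), so that system is controllable. The function $L$ becomes a homogeneous quartic polynomial in $y$ and its first three derivatives, convex in the third derivative.

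By Lemma \ref{inactive}, each minimizer $q=(\zeta,w)$ is stationary under all variations of $y$ with compact support in $\sigma>0$. It therefore has a costate $p$ which satisfies the adjoint equation, with source $\partial L/\partial q$, and the relation $p_w=2|\zeta|^2u$. On each unit interval, Lemma \ref{inactive} bounds the $L^1$-norms of $p_w$ and $\partial L/\partial q$ by $C|\zeta|^3$. Controllability means that $p$ is observable from $p_w$, and so $|p|\le C|\zeta|^3$.

After elimination of $u$, the equations for $(q,p)$ are analytic on $\{\zeta\ne0\}$ and invariant under $(q,p)\mapsto(\lambda q,\lambda^3p)$. Up to this scaling, our solution stays in a compact set. Hence $y$ extends holomorphically to a neighbourhood of fixed width of the half-line, and $|y(\sigma)|\le Ce^{-c\operatorname{Re}\sigma}$ there.

Choose an integer $k\ge1$ with $2+1/k\le s$, and put
\[
\sigma=t^{-k}-1,\qquad y=t^{k+1}x(t)\qquad(0<t\le1).
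\]
Since $\partial_\sigma=-k^{-1}t^{k+1}\partial_t$, we have $L\,|d\sigma|=F(t,x,x',x'',x''')\,dt$ for a polynomial $F$, which is convex in its last variable for $t\ge0$. The function $x$ is holomorphic on the disc of radius $ct^{k+1}$ about $t$, and is bounded there by $C\exp(-ct^{-k})$. Cauchy's estimates give
\[
|x^{(j)}(t)|\le Cj!\,(ct^{k+1})^{-j}\exp(-ct^{-k})\le C^{j+1}(j!)^{2+1/k}.
\]
Thus $x$ is flat at $0$ and Gevrey of order $s$ on $[0,1]$. It solves the Euler--Lagrange equation of $F$.

Put $(x^1,x^2,x^3,u)=(x,x',x'',x''')$ and $x^4=\int_0^tF$, and define
\[
p_4=-1,\qquad p_3=\frac{\partial F}{\partial u},\qquad
p_2=\frac{\partial F}{\partial x^3}-\dot p_3,\qquad
p_1=\frac{\partial F}{\partial x^2}-\dot p_2 .
\]
The remaining adjoint equation, $\dot p_1=\partial F/\partial x^1$, is the Euler--Lagrange equation. The maximum condition follows from the convexity of $F$. We have therefore obtained an abnormal extremal starting at the origin.

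At $t=1$, the vector $(x^1,x^2,x^3)$ is the image of the initial state of (\ref{model}) under a fixed linear isomorphism, and $x^4=S_A$. By Lemma \ref{values}, these endpoints cover the product of the image of $O$ with an open interval.
\end{proof}

If $x^4$ is regarded as the cost coordinate, the same curves are normal extremals of a problem with three states and cost function $F$. For an open set of endpoints, the costs of its smooth extremals thus fill an interval.

\end{document}
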